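\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title[Sharp limits on residual-based perturbations]{Sharp Limits on Residual-Based Perturbations of the Block-Iterative Projection Method When the Distance to the Solution Set Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor, Reem and Zaknoon proved that the block-iterative projection method, for finitely many continuous cutters on $\R^n$ with a common fixed point, converges under certain adaptive perturbations. Their perturbation at step $k$ is at most $\Delta_k/(8\sigma)$. Here $\Delta_k$ is a weighted sum of squared residuals, and $\sigma$ is a known upper bound on the distance $D$ from the starting point to the solution set. We determine how large the perturbations can be when no such bound is known and the tolerance is computed from $\Delta_0,\dots,\Delta_k$. A rule of this kind can guarantee convergence, while always granting at least $\gamma\Delta_k/D$, if and only if
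\[
\gamma\le\gamma_*:=\max_{0<\psi\le\pi/2}\ \cos\psi\;\ee^{-(\pi-\psi)\cot\psi}=0.1703\ldots.
\]
Since $\gamma_*>1/8$, the parameter $\sigma$ can be removed with a gain. The impossibility above $\gamma_*$ holds already for projections onto lines in the plane. We also give an exact convergence criterion, in terms of a Li\'enard system, for rules that cap the accumulated perturbation by a function of $s=(\Delta_0+\dots+\Delta_k)^{1/2}$. The cap $\theta s$ guarantees global convergence for continuous cutters exactly when $\theta<2$, and for orthogonal projections in finite dimensions exactly when $\theta\le2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and contributions}

Let $T_1,\dots,T_m$ be operators on $\R^n$ whose fixed point sets have a nonempty intersection $Q$. The \emph{common fixed point problem} asks for a point of $Q$. For orthogonal projections this is the convex feasibility problem, which arises in image reconstruction, treatment planning and elsewhere \cite{Ceg}. The block-iterative projection (BIP) method of Aharoni and Censor \cite{AC} moves from $x^k$ towards a weighted average of the points $T_i(x^k)$, with weights that may change freely from step to step.

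Censor, Reem and Zaknoon \cite{CRZ} extended the convergence theorem for BIP to continuous cutters, and allowed a perturbation $e^k$ at each step. The perturbation may be a computational error, or it may be inserted on purpose, as in superiorization. Their bound on $\|e^k\|$ is slightly less than $\Delta_k/(8\sigma)$, where $\Delta_k$ is a weighted sum of the squared residuals $\|T_i(x^k)-x^k\|^2$, and $\sigma$ must exceed $D:=d(x^0,Q)$. They note that a user who cannot estimate $D$ may have to give up perturbations altogether \cite[Remark 3.7]{CRZ}. They also leave open whether their perturbations are summable \cite[Remark 3.6]{CRZ}.

We ask how far their theorem can be improved when nothing is known about $D$. A tolerance that depends on $\Delta_k$ alone must then vanish (Example \ref{ex:cycle}), so we let it be an arbitrary function of $\Delta_0,\dots,\Delta_k$. Put $s_k:=(\Delta_0+\dots+\Delta_{k-1})^{1/2}$. Our main result, Theorem \ref{thm:main}, shows that the rule
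\begin{equation}\label{eq:linear}
\|e^k\|\le\theta\,(s_{k+1}-s_k),
\end{equation}
with a suitable $\theta\approx0.72$, guarantees convergence and grants at least $\gamma_*\Delta_k/D$ at every step. It therefore admits every perturbation admitted in \cite{CRZ}, however well $\sigma$ is chosen there. The theorem also gives the matching impossibility result: no function of $\Delta_0,\dots,\Delta_k$ achieves a constant larger than $\gamma_*$. When $\sigma$ is known, the best constant in front of $\Delta_k/\sigma$ is $1/2$. Not knowing the distance thus costs a factor of $1/(2\gamma_*)\approx2.94$.

The obstruction is a feedback. Residuals earn perturbations, and perturbations create new residuals. In the worst case, the feedback in \eqref{eq:linear} follows the oscillator $\ddot s-\theta\dot s+s=0$, and it stops when $\dot s$ first vanishes. If $\theta s$ is replaced by a general cap $g(s)$ on the accumulated perturbation, the oscillator becomes a Li\'enard system. Theorem \ref{thm:budget} shows that this system determines the exact radius of guaranteed convergence. In particular, the cap $2s-cs/\log^2s$ (for large $s$) guarantees global convergence for continuous cutters if and only if $c>1/4$.

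Two further results complete the picture. Orthogonal projections in $\R^n$ tolerate the critical cap $2s$, although general cutters, and projections in Hilbert space, do not (Theorem \ref{thm:proj}). Finally, every rule based on $\Delta_0,\dots,\Delta_k$ that guarantees convergence admits only summable perturbations (Theorem \ref{thm:sum}). The perturbations of \cite{CRZ} are summable too.

Our impossibility results concern rules that read the sizes of the residuals, as the rule of \cite{CRZ} does. They do not cover rules that also use the directions of the residuals; see Remark \ref{rem:info}.

\subsection{Paper layout}

Section \ref{sec:notation} fixes the notation. Section \ref{sec:method} describes the method and the examples used later. Section \ref{sec:related} compares our results with earlier work. The theorems are stated and proved in Section \ref{sec:proofs}.

\section{Notation and basic definitions}\label{sec:notation}

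Let $X:=\R^n$ with the Euclidean norm. We identify $\R^2$ with $\mathbb C$. An operator $T:X\to X$ is a \emph{cutter} if it has a fixed point and $\langle x-T(x),u-T(x)\rangle\le0$ for every $x\in X$ and every fixed point $u$. Orthogonal projections onto nonempty closed convex sets are continuous cutters.

A \emph{run} consists of the following data:
\begin{itemize}
\item continuous cutters $T_i$, $i\in I:=\{1,\dots,m\}$, whose fixed point sets $Q_i$ have a nonempty intersection $Q$;
\item relaxation parameters $\lambda_k\in[\tau_1,2-\tau_2]$, where $\tau_1,\tau_2>0$;
\item weights $w_k(i)\ge0$ with $\sum_{i\in I}w_k(i)=1$;
\item vectors $x^k,e^k\in X$, $k\ge0$, which satisfy
\end{itemize}
\begin{equation}\label{eq:BIP}
x^{k+1}=\sum_{i\in I}w_k(i)\,y_i^k+e^k,\qquad y_i^k:=x^k+\lambda_k\bigl(T_i(x^k)-x^k\bigr).
\end{equation}
Let $\widehat Q$ be the intersection of those $Q_i$ for which $\sum_kw_k(i)=\infty$. The run \emph{succeeds} if $(x^k)$ converges to a point of $\widehat Q$, as in \cite[Theorem 5.1]{CRZ}. We write $D:=d(x^0,Q)$ and
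\[
\delta_i^k:=\lambda_k(2-\lambda_k)\|T_i(x^k)-x^k\|^2,\qquad
\Delta_k:=\sum_{i\in I}w_k(i)\delta_i^k,\qquad
s_k:=\Bigl(\sum_{j<k}\Delta_j\Bigr)^{1/2}.
\]
Thus $s_0=0$. We put $s_\infty:=\lim_ks_k\in[0,\infty]$.

Expanding the square and using the definition of a cutter gives
\begin{equation}\label{eq:cutter}
\|y_i^k-u\|^2\le\|x^k-u\|^2-\delta_i^k\qquad(u\in Q_i).
\end{equation}
Let $q$ be the point of $Q$ nearest to $x^0$, and let $r_k:=\|x^k-q\|$. By \eqref{eq:cutter} and the convexity of the squared norm,
\begin{equation}\label{eq:scalar}
r_0=D,\qquad \Delta_k\le r_k^2,\qquad r_{k+1}\le\sqrt{r_k^2-\Delta_k}+\|e^k\|.
\end{equation}
We also use the following consequence of $2-\lambda_k\ge\tau_2$:
\begin{equation}\label{eq:long}
\|T_i(x^k)-x^k\|\ge\mu>0\quad\Longrightarrow\quad\|y_i^k-x^k\|\le\frac{\delta_i^k}{\tau_2\mu}.
\end{equation}

A \emph{budget} is a continuous nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. A run \emph{stays within} $g$ if $\sum_{j<k}\|e^j\|\le g(s_k)$ for all $k$. Given a budget $g$ and $a>0$, consider the equation
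\begin{equation}\label{eq:R}
R(s)=a+g(s)-\int_0^s\frac{u\,du}{R(u)},\qquad R>0.
\end{equation}
For $y:=R-g$ it reads $y'=-s/(y+g(s))$, $y(0)=a$. Hence it has a unique maximal continuous solution, defined on an interval $[0,\ell_g(a))$. The \emph{critical radius} of $g$ is
\[
\sigma_g:=\sup\{a>0\mid\ell_g(a)<\infty\}\in[0,\infty],\qquad\text{where }\sup\emptyset:=0.
\]
The change of time $ds/dt=R$ turns \eqref{eq:R} into the Li\'enard system
\begin{equation}\label{eq:lienard}
\dot s=y+g(s),\qquad\dot y=-s,\qquad (s,y)(0)=(0,a).
\end{equation}
The number $\ell_g(a)$ is the value of $s$ at which $\dot s$ first vanishes, and it is infinite if this never happens.

\section{The BIP method with a tolerance rule}\label{sec:method}

A \emph{rule} is any function $\rho$ that assigns a nonnegative number to each nonempty finite sequence of nonnegative numbers. No regularity is assumed.

\begin{alg}[BIP with the rule $\rho$]\label{alg}\mbox{}

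\noindent\textbf{Input:} cutters, relaxation parameters and weights as in Section \ref{sec:notation}, and $x^0\in X$.

\noindent\textbf{Iterative step:} Given $x^k$, compute $\Delta_k$ and $\rho_k:=\rho(\Delta_0,\dots,\Delta_k)$. Define $x^{k+1}$ by \eqref{eq:BIP}, where $e^k$ is any vector with $\|e^k\|\le\rho_k$.
\end{alg}

A run produced in this way \emph{obeys} $\rho$. For $\sigma\in(0,\infty]$, the rule is \emph{$\sigma$-safe} if every run with $D<\sigma$ that obeys it succeeds, whatever $n$, $m$ and the other data are. It is \emph{safe} if it is $\infty$-safe. The rule has \emph{level} $\gamma$ if every run that obeys it satisfies
\[
D\rho_k\ge\gamma\Delta_k\qquad\text{for all }k.
\]
So a safe rule of level $\gamma$ grants the tolerance $\gamma\Delta_k/D$ without being told $D$.

\begin{example}\label{ex:budget}
A budget $g$ induces the rule $\rho_k=g(s_{k+1})-g(s_k)$. A run that obeys this rule stays within $g$. The budget $\theta s$ induces \eqref{eq:linear}, which we call the \emph{linear rule with slope} $\theta$. The denominator in the error condition of \cite[Algorithm 3.1]{CRZ} is at least $4\sigma$, and the fraction is multiplied by $1/2$. That condition therefore implies $\|e^k\|\le\Delta_k/(8\sigma)$, which is the rule induced by the budget $s^2/(8\sigma)$.
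\end{example}

\begin{example}\label{ex:cycle}
A \emph{line run} is a run in which the $T_i$ are orthogonal projections onto lines through the origin of $\R^2$, all $\lambda_k$ equal $1$, and each step uses a single line.

Given $\Delta,c>0$, choose $\alpha\in(0,\pi/2)$ with $\sqrt\Delta\tan(\alpha/2)\le c$, and put $r:=\sqrt\Delta/\sin\alpha$. Start at $r$, project alternately onto $\R\ee^{\ii\alpha}$ and $\R$, and push each projection radially back to norm $r$. This line run alternates forever between $r$ and $r\ee^{\ii\alpha}$. It has $\Delta_k=\Delta$ and $\|e^k\|=r(1-\cos\alpha)\le c$. Consequently, a safe rule of the form $\rho_k=\varphi(\Delta_k)$ must have $\varphi=0$ on $(0,\infty)$.
\end{example}

\begin{example}\label{ex:spiral}
For $\varepsilon>0$ define $S_\varepsilon:\mathbb C\to\mathbb C$ by
\[
S_\varepsilon(z):=\cos\alpha\;\ee^{\ii\alpha}z,\qquad\alpha:=\arcsin\frac{\varepsilon}{\max\{|z|,2\varepsilon\}}.
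\]
For $z\ne0$, this is the orthogonal projection of $z$ onto the line $\R\ee^{\ii\alpha}z$. Hence $\langle z-S_\varepsilon(z),S_\varepsilon(z)\rangle=0$ and $|S_\varepsilon(z)-z|=\min\{\varepsilon,|z|/2\}$. So $S_\varepsilon$ is a continuous cutter whose only fixed point is $0$.

An \emph{outward run} of $S_\varepsilon$ is a run with $m=1$, $T_1=S_\varepsilon$ and $x^0\neq0$, in which each $e^k$ is a nonnegative multiple of the nonzero vector $y_1^k$. The norms $\|e^k\|$ can be prescribed freely. In such a run $\Delta_k\le\varepsilon^2$, and the last inequality of \eqref{eq:scalar} is an equality.
\end{example}

\section{Related error criteria}\label{sec:related}

\textbf{(1)} The closest results are \cite[Theorem 5.1]{CRZ} and its predecessor \cite{CR} on subgradient projections. Both use the current residuals together with a known bound on $D$. The later paper \cite{CRZ2} develops BIP for cutters in another direction, that of extrapolation. We know of no earlier optimality result for adaptive perturbations when $D$ is unknown.

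\textbf{(2)} The usual hypothesis on errors is summability; see \cite{Com}, and \cite{BC,RC} for recent results on string-averaging methods. Rockafellar \cite{Roc} also considers relative errors with summable coefficients. These criteria need no bound on $D$. However, the corresponding rules $\rho_k=c_k$ and $\rho_k=c_k\sqrt{\Delta_k}$, with $\sum_kc_k<\infty$, have no positive level. Indeed, by \eqref{eq:key} below, level $\gamma$ would force $c_k\ge\gamma/(\sqrt{k+1}+3)$. The method of Solodov and Svaiter \cite{SS} tolerates a constant relative error, but it adds a projection step that uses exact points of the graph of a monotone operator.

\textbf{(3)} Normalizing by the square root of an accumulated sum of squares is familiar from AdaGrad \cite{DHS}. Replacing an unknown distance by a running lower bound is the idea of D-adaptation \cite{DM}. Carmon and Hinder \cite{CH} prove lower bounds on the cost of not knowing that distance in stochastic optimization. These works concern step sizes and convergence rates rather than admissible perturbations.

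\textbf{(4)} Whether the trajectories of a Li\'enard system reach the curve $\dot s=0$ is a classical question. The constant $2$ corresponds to Filippov's condition \cite{Fil}, and finer criteria appear in \cite{HS,AM}. We claim no novelty for the facts about \eqref{eq:lienard} used here, and we derive them only for completeness. What is new is that this system decides the convergence of BIP.

\textbf{(5)} Lemma \ref{lem:summable} adapts the trapping argument of \cite{AC,CRZ}. Slowly turning lines are a standard source of counterexamples for projection methods; see \cite[Section 2.1]{KPH}, which credits Combettes. The proof of Theorem \ref{thm:proj}(a) uses the regularity of all subfamilies of the sets, a device also used in \cite{GT}.

\section{The main theorems and their proofs}\label{sec:proofs}

For $\theta\in[0,2)$ write $\theta=2\cos\psi$ with $\psi\in(0,\pi/2]$, and put
\[
K(\theta):=\ee^{(\pi-\psi)\cot\psi},\qquad\gamma_*:=\max_{0\le\theta<2}\frac{\theta}{2K(\theta)}.
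\]
The function $K$ is continuous, $K(0)=1$, and $K(\theta)\to\infty$ as $\theta\to2$. Hence the maximum is attained at some $\theta_*$. Numerically, $\theta_*\approx0.716$, $K(\theta_*)\approx2.10$ and $\gamma_*\approx0.17036$. Taking $\theta=1$ already gives $\gamma_*\ge\frac12\ee^{-2\pi/\sqrt{27}}>\frac18$.

\begin{theorem}\label{thm:main}
A safe rule of level $\gamma>0$ exists if and only if $\gamma\le\gamma_*$. More precisely:
\begin{enumerate}
\item[(a)] Let $0\le\theta<2$. Every run that stays within the budget $\theta s$ succeeds and satisfies $s_\infty\le K(\theta)D$. The constant $K(\theta)$ cannot be lowered. The linear rule with slope $\theta$ is safe and has level $\theta/(2K(\theta))$.
\item[(b)] Let $\rho$ be a rule and let $\gamma>0$. Suppose that every line run obeying $\rho$, with any finite number of lines, succeeds and satisfies $D\rho_k\ge\gamma\Delta_k$ for all $k$. Then $\gamma\le\gamma_*$.
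\end{enumerate}
\end{theorem}

For large $t$ let $L_1(t):=t$ and $L_{j+1}(t):=tL_j(\log t)$. For an integer $N\ge1$ and $c>0$ let
\[
p_{N,c}(t):=\sum_{j=1}^{N-1}\frac1{4L_j(t)^2}+\frac c{L_N(t)^2}.
\]

\begin{theorem}\label{thm:budget}
Let $g$ be a budget and let $\sigma\in(0,\infty]$. If $\sigma\le\sigma_g$, then every run with $D<\sigma$ that stays within $g$ succeeds. If $\sigma>\sigma_g$, then there is a run of a single continuous cutter on $\R^2$, with $D<\sigma$, that obeys the rule induced by $g$ and has no accumulation point in $Q$. Its relaxation parameters can be prescribed arbitrarily in $[\tau_1,2-\tau_2]$. Moreover:
\begin{enumerate}
\item[(i)] If $g(s)=cs^2$ with $c>0$, then $\sigma_g=1/(2c)$.
\item[(ii)] If $g(s)=\theta s$, then $\sigma_g=\infty$ for $\theta<2$, and $\sigma_g=0$ for $\theta\ge2$.
\item[(iii)] Let $N\ge1$. If $c>1/4$ and $g(s)\le s\,(2-p_{N,c}(\log s))$ for all large $s$, then $\sigma_g=\infty$. If $g(s)\ge s\,(2-p_{N,1/4}(\log s))$ for all large $s$, then $\sigma_g<\infty$.
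\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:proj}\mbox{}
\begin{enumerate}
\item[(a)] Fix $\tau_1,\tau_2$ and closed convex sets $Q_1,\dots,Q_m\subseteq\R^n$ with a common point. There is $\theta_0>2$, depending on these data, with the following property. Every run of the orthogonal projections onto these sets succeeds if it stays within a budget $g$ such that $\limsup_{s\to\infty}g(s)/s<\theta_0$.
\item[(b)] For each $\theta>2$, some unbounded line run with two lines obeys the linear rule with slope $\theta$.
\item[(c)] If $\R^n$ is replaced by $L^2([0,1];\R^2)$, then some unbounded run of the projections onto two closed subspaces obeys the linear rule with slope $2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sum}
Let $\sigma\in(0,\infty]$. A rule $\rho$ is $\sigma$-safe if and only if $\sum_k\rho_k<\infty$ along every run with $D<\sigma$ that obeys it.
\end{theorem}

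The proofs use four lemmas. The last two compare runs with the solution of \eqref{eq:R}, from above and from below.

\begin{lemma}\label{lem:summable}
Every run with $\sum_k\|e^k\|<\infty$ succeeds.
\end{lemma}

\begin{proof}
Put $M:=D+\sum_k\|e^k\|$. By \eqref{eq:scalar}, we have $r_k\le M$ and $r_{k+1}^2\le r_k^2-\Delta_k+3M\|e^k\|$. Hence $\sum_k\Delta_k<\infty$, and $(x^k)$ has an accumulation point $u$.

Let $I_u:=\{i\mid u\notin Q_i\}$. By continuity, there are $\mu>0$ and a ball $B$ centered at $u$ such that $\|T_i(x)-x\|\ge\mu$ for all $x\in B$ and $i\in I_u$. Suppose that $x^k\in B$. Using \eqref{eq:cutter} for $i\notin I_u$ and \eqref{eq:long} for $i\in I_u$, we obtain
\[
\|x^{k+1}-u\|\le\|x^k-u\|+\eta_k,\qquad\eta_k:=\frac{\Delta_k}{\tau_2\mu}+\|e^k\|.
\]
Let $\varepsilon>0$ be smaller than the radius of $B$, and choose $k$ with $\|x^k-u\|+\sum_{j\ge k}\eta_j<\varepsilon$. By induction, all later iterates lie within $\varepsilon$ of $u$. Thus $x^k\to u$.

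If $i\in I_u$, then $\Delta_k\ge\tau_1\tau_2\mu^2w_k(i)$ for all large $k$, so $\sum_kw_k(i)<\infty$. Hence $u\in\widehat Q$.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $R$ be the maximal solution of \eqref{eq:R}.
\begin{enumerate}
\item[(a)] The function $R(s)^2+s^2$ is nondecreasing.
\item[(b)] If $\ell_g(a)<\infty$, then $R(s)\to0$ as $s\to\ell_g(a)$.
\item[(c)] If two budgets satisfy $g_1\le g_2+b$, where $b\ge0$, and if $a_2>a_1+b$, then $\ell_{g_1}(a_1)\le\ell_{g_2}(a_2)$.
\item[(d)] If $g(s)=\theta s$, then $\ell_g(a)=K(\theta)a$ for $\theta<2$, and $\ell_g(a)=\infty$ for $\theta\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $R$ is continuous and locally of bounded variation. So $d(R^2+s^2)=2R\,dg\ge0$ in the sense of Stieltjes measures.

(b) Since $R-g$ is decreasing and $R>0$, the limit exists and is nonnegative. If it were positive, the solution could be continued.

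(c) Let $R_1,R_2$ be the two solutions. If $R_2\ge R_1$ on $[0,s]$, then \eqref{eq:R} gives $R_2(s)-R_1(s)\ge a_2-a_1-b>0$. By continuity, this inequality holds wherever both solutions exist. By (b), $R_2$ cannot end before $R_1$.

(d) The system \eqref{eq:lienard} becomes $\ddot s-\theta\dot s+s=0$, with $s(0)=0$ and $\dot s(0)=a$. For $\theta=2\cos\psi<2$,
\[
s(t)=a\,\ee^{t\cos\psi}\,\frac{\sin(t\sin\psi)}{\sin\psi},\qquad
\dot s(t)=a\,\ee^{t\cos\psi}\,\frac{\sin(t\sin\psi+\psi)}{\sin\psi}.
\]
The derivative first vanishes when $t\sin\psi=\pi-\psi$, and then $s=K(\theta)a$. For $\theta=2$ we have $s(t)=at\ee^t$, so $\ell_g(a)=\infty$. The case $\theta>2$ follows from (c).
\end{proof}

\begin{lemma}\label{lem:upper}
If a run stays within $g$ and $a>D$, then $s_\infty\le\ell_g(a)$.
\end{lemma}

\begin{proof}
Put $\eta:=a-D$ and $\ell:=\ell_g(a)$. We show by induction that
\begin{equation}\label{eq:ind}
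s_k<\ell\quad\text{and}\quad R(s_k)\ge r_k+\eta.
\end{equation}
This holds for $k=0$. Assume it for all indices up to $k$. If $j\le k$, $u\in[s_j,s_{j+1}]$ and $u<\ell$, then Lemma \ref{lem:ode}(a) and $\Delta_j\le r_j^2$ give
\[
R(u)^2\ge\eta^2+r_j^2+s_j^2-u^2\ge\eta^2.
\]
By Lemma \ref{lem:ode}(b), it follows that $s_{k+1}<\ell$. The same estimate and \eqref{eq:scalar} give
\[
\int_{s_j}^{s_{j+1}}\frac{u\,du}{R(u)}\le\int_{s_j}^{s_{j+1}}\frac{u\,du}{\sqrt{r_j^2+s_j^2-u^2}}
=r_j-\sqrt{r_j^2-\Delta_j}\le r_j-r_{j+1}+\|e^j\|.
\]
Summing over $j\le k$ shows that the integral over $[0,s_{k+1}]$ is at most $D-r_{k+1}+g(s_{k+1})$. By \eqref{eq:R}, this proves \eqref{eq:ind} for $k+1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $g$ be a budget, let $a,\varepsilon>0$ and let $b\ge0$. Suppose that an outward run of $S_\varepsilon$ satisfies
\[
|x^0|=a+b+3\varepsilon\qquad\text{and}\qquad\sum_{j<k}\|e^j\|\ge g(s_k)-b\quad\text{for all }k.
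\]
Whenever $s_k<\ell_g(a)$, we have $|x^k|\ge R(s_k)+2\varepsilon$, and hence $\Delta_k=\lambda_k(2-\lambda_k)\varepsilon^2$.
\end{lemma}

\begin{proof}
Here $r_k=|x^k|$. The assertion holds for $k=0$. Assume it for all indices up to $k$, and suppose that $s_{k+1}<\ell_g(a)$. For $j\le k$ put $c_j:=(r_j^2-\varepsilon^2)^{1/2}$. The induction hypothesis gives $c_j^2\ge R(s_j)^2+\varepsilon^2$. Since $\Delta_j\le\varepsilon^2$,
\begin{equation}\label{eq:loss}
r_j-\sqrt{r_j^2-\Delta_j}\le\frac{\Delta_j}{2c_j}=\int_{s_j^2-\varepsilon^2}^{s_{j+1}^2-\varepsilon^2}\frac{dv}{2c_j}.
\end{equation}
Every $v$ in the interval of integration satisfies $s_j^2-\varepsilon^2\le v\le s_j^2$. For $v\ge0$, Lemma \ref{lem:ode}(a) therefore gives $R(\sqrt v)^2\le R(s_j)^2+\varepsilon^2\le c_j^2$. For $v<0$ we use $c_j\ge\varepsilon$. The intervals in \eqref{eq:loss} are adjacent and start at $-\varepsilon^2$, so
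\[
\sum_{j\le k}\Bigl(r_j-\sqrt{r_j^2-\Delta_j}\Bigr)\le\frac\varepsilon2+\int_0^{s_{k+1}^2}\frac{dv}{2R(\sqrt v)}
=\frac\varepsilon2+\int_0^{s_{k+1}}\frac{u\,du}{R(u)}.
\]
In an outward run $r_{j+1}=(r_j^2-\Delta_j)^{1/2}+\|e^j\|$. Hence
\[
r_{k+1}\ge a+3\varepsilon+g(s_{k+1})-\frac\varepsilon2-\int_0^{s_{k+1}}\frac{u\,du}{R(u)}\ge R(s_{k+1})+2\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(a) Lemmas \ref{lem:upper} and \ref{lem:ode}(d) give $s_\infty\le K(\theta)a$ for every $a>D$. Hence $s_\infty\le K(\theta)D$ and $\sum_k\|e^k\|\le\theta K(\theta)D$. The run succeeds by Lemma \ref{lem:summable}. If the run obeys the linear rule, then
\[
\theta\Delta_k=\rho_k\,(s_k+s_{k+1})\le2K(\theta)D\rho_k,
\]
which gives the stated level. Finally, consider an outward run of $S_\varepsilon$ with $D=1+3\varepsilon$ and $\|e^k\|=\theta(s_{k+1}-s_k)$. By Lemma \ref{lem:lower}, $\Delta_k\ge\tau_1\tau_2\varepsilon^2$ as long as $s_k<K(\theta)$. So $s_\infty\ge K(\theta)$, and letting $\varepsilon\to0$ shows that the constant is optimal.

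(b) Let $\bar\rho_k:=\rho(1,\dots,1)$, with $k+1$ entries, and put
\[
G_k:=\sum_{j<k}\bar\rho_j,\qquad\bar\theta:=\liminf_{k\to\infty}\frac{G_k}{\sqrt k}\in[0,\infty].
\]
We show that a lower bound on $\bar\theta$ makes long histories of unit residuals possible from a small initial distance. The level condition then forces a new lower bound on $\bar\theta$.

\medskip\noindent\textbf{Step 1: a lower bound on $\bar\rho_k$.}
Let $\theta=0$ or $0<\theta<\bar\theta$, and let $g(s):=\theta s$. There is $b\ge0$ such that $G_k\ge\theta\sqrt k-b$ for all $k$; for $\theta=0$ we take $b=0$. We claim that
\begin{equation}\label{eq:key}
\bar\rho_k\ge\frac{\gamma}{a+b+3}\qquad\text{whenever }a>0\text{ and }\sqrt k<\ell_g(a).
\end{equation}
Consider the outward run of $S_1$ with $x^0=a+b+3$, $\lambda_j=1$ and $\|e^j\|=\bar\rho_j$ for all $j$. Since $s_j\le\sqrt j$, we have $G_j\ge g(s_j)-b$ for all $j$, and $s_j<\ell_g(a)$ for $j\le k$. Lemma \ref{lem:lower} gives $\Delta_0=\dots=\Delta_k=1$.

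The point $S_1(x^j)$ is the orthogonal projection of $x^j$ onto the line $\R x^{j+1}$. Form a line run with the lines $\R x^0,\dots,\R x^{k+1}$ and the starting point $x^0$ as follows. At each step $j\le k$, use the line $\R x^{j+1}$ and the perturbation $e^j$. After that, use the lines cyclically without perturbations. This run also has $\Delta_0=\dots=\Delta_k=1$, so it obeys $\rho$. Its first two lines are distinct, so $Q=\{0\}$ and $D=a+b+3$. The inequality $D\rho_k\ge\gamma\Delta_k$ is now \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: $\bar\theta\le2$.}
Otherwise Step 1 applies with $\theta=2$ and $a=1$. Then $\ell_g(1)=\infty$, so $\bar\rho_k\ge c:=\gamma/(b+4)$ for all $k$. The periodic line run of Example \ref{ex:cycle}, with this $c$ and $\Delta=1$, obeys $\rho$ and does not succeed. This contradicts the hypothesis.

\medskip\noindent\textbf{Step 3: $\gamma\le\gamma_*$.}
Let $\theta$ be as in Step 1. By Step 2, $\theta<2$. Apply \eqref{eq:key} with $a=\sqrt{k+1}/K(\theta)$. This gives $\bar\rho_k\ge(1-o(1))\gamma K(\theta)/\sqrt k$ as $k\to\infty$. Summation yields
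\begin{equation}\label{eq:boot}
\bar\theta\ge2\gamma K(\theta).
\end{equation}
The choice $\theta=0$ shows that $\bar\theta>0$. We may therefore let $\theta$ increase to $\bar\theta$ in \eqref{eq:boot}. Since $K(\theta)\to\infty$ as $\theta\to2$, we must have $\bar\theta<2$. By continuity, $\gamma\le\bar\theta/(2K(\bar\theta))\le\gamma_*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:budget}]
\textbf{Step 1: the criterion.}
Suppose that a run stays within $g$ and that $D<\sigma\le\sigma_g$. There is $a>D$ with $\ell_g(a)<\infty$. By Lemma \ref{lem:upper}, $\sum_k\|e^k\|\le g(\ell_g(a))$, and Lemma \ref{lem:summable} applies.

If $\sigma>\sigma_g$, choose $a>\sigma_g$ and $\varepsilon>0$ with $a+3\varepsilon<\sigma$. Then $\ell_g(a)=\infty$. Take the outward run of $S_\varepsilon$ with $x^0=a+3\varepsilon$, the prescribed $\lambda_k$, and $\|e^k\|=g(s_{k+1})-g(s_k)$. Lemma \ref{lem:lower} gives $|x^k|\ge2\varepsilon$ for all $k$, while $Q=\widehat Q=\{0\}$.

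\medskip\noindent\textbf{Step 2: assertions (i) and (ii).}
For $g(s)=cs^2$, equation \eqref{eq:R} reads $R'=s(2c-1/R)$. If $a\ge1/(2c)$, then $R$ is nondecreasing and $\ell_g(a)=\infty$. If $a<1/(2c)$, then $R$ decreases and $R'\le-s(1/a-2c)$, so $\ell_g(a)<\infty$. This proves (i). Assertion (ii) follows from Lemma \ref{lem:ode}(d).

\medskip\noindent\textbf{Step 3: assertion (iii).}
Let $p:=p_{N,c}$, where $c\ge1/4$. The function $s(2-p(\log s))$ is positive and increasing for large $s$, so some budget coincides with it for large $s$. By Lemma \ref{lem:ode}(c), we may assume that $g$ is this budget. For large $s$ put $t:=\log s$ and $\xi(t):=(g(s)-R(s))/s-1$. Then $R/s=1-p-\xi>0$, and \eqref{eq:R} gives
\begin{equation}\label{eq:riccati}
\xi'=\frac1{1-p-\xi}-1-\xi=p+\frac{(p+\xi)^2}{1-p-\xi}.
\end{equation}
Note that $p=O(t^{-2})$. Hence the right-hand side equals $p+\xi^2+O(t^{-3})$ whenever $\xi=O(1/t)$. Note also that $t^{-3}=o(L_j(t)^{-2})$ for every $j$.

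Let $c>1/4$, and suppose that $\ell_g(a)=\infty$ for some $a$. By \eqref{eq:riccati}, $\xi$ is increasing. It is less than $1$, so it has a limit. The limit is $0$, since otherwise $\liminf\xi'>0$. Thus $\xi<0$. For large $t$, the inequality $(p+\xi)^2\ge\xi^2/2-p^2$ gives
\[
\xi'\ge p+\tfrac12(p+\xi)^2\ge\tfrac14\xi^2.
\]
So $(-1/\xi)'\ge1/4$, and $\xi=O(1/t)$. Fix $c'\in(1/4,c)$. It follows that $\xi'-\xi^2\ge p_{N,c'}$ for large $t$.

The positive function $Y:=\exp(-\int\xi)$ solves $Y''+(\xi'-\xi^2)Y=0$. On the other hand, it is classical \cite{Hil} that for $c'>1/4$ every solution of $Z''+p_{N,c'}Z=0$ has arbitrarily large zeros. (For $N=1$ this is Euler's equation, and the substitution $Z(t)=\sqrt t\,\widetilde Z(\log t)$ lowers $N$ by one.) This contradicts Sturm's comparison theorem. Hence $\sigma_g=\infty$.

Now let $c=1/4$, and put $\Xi:=-\frac12\sum_{j=1}^{N+1}1/L_j$. From $L_j'/L_j=\sum_{l\le j}1/L_l$ we obtain
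\[
\Xi'=\Xi^2+p+\frac1{4L_{N+1}^2}.
\]
Since $\Xi=O(1/t)$, the function $\Xi$ is a strict supersolution of \eqref{eq:riccati} on some interval $[t_0,\infty)$, on which also $p\le1/2$. Lemma \ref{lem:ode}(a) gives $R(s)^2\ge a^2-s^2$. So for all large $a$ we have $\ell_g(a)>\ee^{t_0}$ and $\xi(t_0)<\Xi(t_0)$. Then $\xi<\Xi<0$, and hence $R>s/2$, from $t_0$ on and for as long as $R$ exists. By Lemma \ref{lem:ode}(b), $\ell_g(a)=\infty$ for all large $a$. Thus $\sigma_g<\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:proj}]
(a) We construct a Lyapunov function that decreases slightly faster than the distance to a solution. Translate so that $0\in Q$, and put $h(x):=(1+\|x\|^2)^{1/2}$. For $J\subseteq I$ let $d_J(x)$ be the distance from $x$ to $\bigcap_{i\in J}Q_i$, with $d_\emptyset:=0$. Write $d_i:=d_{\{i\}}$. All these functions are convex and $1$-Lipschitz, and $d_i(x)=\|T_i(x)-x\|$.

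\medskip\noindent\textbf{Step 1: regularity relative to $h$.}
For every $\mu>0$ there is $\omega(\mu)\in(0,\mu]$ such that, for all $x$ and $J$,
\begin{equation}\label{eq:reg}
d_i(x)\le\omega(\mu)h(x)\ \text{ for all }i\in J\quad\Longrightarrow\quad d_J(x)<\mu h(x).
\end{equation}
Otherwise there are a set $J$ and points $z_l$ with $d_J(z_l)\ge\mu h(z_l)$ and $d_i(z_l)/h(z_l)\to0$ for all $i\in J$. An accumulation point of $(z_l)$ would lie in $\bigcap_{i\in J}Q_i$, which is impossible. So we may assume that $\|z_l\|\to\infty$ and $z_l/\|z_l\|\to u$. For $i\in J$ we then have $T_i(z_l)/\|z_l\|\to u$. Since $Q_i$ is closed, convex and contains $0$, it contains the ray $[0,\infty)u$. Hence $d_J(z_l)\le\bigl\|z_l-\|z_l\|u\bigr\|=o(h(z_l))$, a contradiction.

\medskip\noindent\textbf{Step 2: the Lyapunov function.}
Put $\mu_m:=1/4$ and $\mu_j:=\omega(\mu_{j+1}/2)$ for $j=m-1,\dots,0$. Choose $\beta\in(0,1/3)$ so small that
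\begin{equation}\label{eq:beta}
\Bigl(1-\frac\beta4\Bigr)\Bigl(1+\frac{\tau_1\tau_2\mu_0^2}4\Bigr)-\frac{2\beta}{\tau_2\mu_0}\ge1+3\beta.
\end{equation}
Define
\[
V_J:=(1-\beta\mu_{|J|})\,h+\beta d_J,\qquad V:=\min_{J\subseteq I}V_J.
\]
The function $V$ is $(1+\beta)$-Lipschitz, and $V\ge(1-\beta/4)h$.

Fix $k$ and write $h_k:=h(x^k)$. Choose $J$ with $V(x^k)=V_J(x^k)$, and let $j:=|J|$. Comparison with $V_\emptyset$ gives $d_J(x^k)\le\mu_jh_k\le h_k/4$. For $i\notin J$, comparison with $V_{J\cup\{i\}}$ gives
\[
d_{J\cup\{i\}}(x^k)\ge(\mu_{j+1}-\mu_j)h_k\ge\tfrac12\mu_{j+1}h_k.
\]
Since $d_l(x^k)\le\mu_jh_k$ for all $l\in J$, the implication \eqref{eq:reg} forces $d_i(x^k)>\mu_jh_k\ge\mu_0h_k$.

For every $i\in I$, \eqref{eq:cutter} and the inequality $\sqrt{1-v}\le1-v/2-v^2/8$ give
\begin{equation}\label{eq:h}
h_k-h(y_i^k)\ge\frac{\delta_i^k}{2h_k}\Bigl(1+\frac{\delta_i^k}{4h_k^2}\Bigr).
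\end{equation}
We claim that
\begin{equation}\label{eq:VJ}
V_J(x^k)-V_J(y_i^k)\ge(1+3\beta)\frac{\delta_i^k}{2h_k}\qquad(i\in I).
\end{equation}
If $i\in J$, then \eqref{eq:cutter} gives $d_J(y_i^k)^2\le d_J(x^k)^2-\delta_i^k$. As $d_J(x^k)\le h_k/4$, it follows that $d_J(x^k)-d_J(y_i^k)\ge2\delta_i^k/h_k$. Together with \eqref{eq:h}, this gives \eqref{eq:VJ} with the larger factor $1-\beta/4+4\beta$. If $i\notin J$, then $\delta_i^k\ge\tau_1\tau_2\mu_0^2h_k^2$, and \eqref{eq:long} gives $d_J(y_i^k)\le d_J(x^k)+\delta_i^k/(\tau_2\mu_0h_k)$. In this case \eqref{eq:VJ} follows from \eqref{eq:h} and \eqref{eq:beta}.

Since $V\le V_J$ and $V_J$ is convex, averaging \eqref{eq:VJ} with the weights $w_k(i)$ yields
\begin{equation}\label{eq:V}
V(x^{k+1})\le V(x^k)-(1+3\beta)\frac{\Delta_k}{2h_k}+(1+\beta)\|e^k\|.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
Put $\theta_0:=2\sqrt{(1-\beta/4)(1+3\beta)}\,/(1+\beta)$. Since $0<\beta<1/3$, we have $\theta_0>2$. Let the run stay within $g$, where $\theta:=\limsup_{s\to\infty} g(s)/s<\theta_0$, and suppose that $s_k\to\infty$.

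By \eqref{eq:V}, the number $U:=\limsup_kh_k/s_k$ is finite. If $U'>U$, then for all large $k$,
\[
\frac{\Delta_k}{2h_k}\ge\frac{s_{k+1}^2-s_k^2}{2U's_k}\ge\frac{s_{k+1}-s_k}{U'}.
\]
Sum \eqref{eq:V}, divide by $s_k$ and take the upper limit. This gives
\[
\Bigl(1-\frac\beta4\Bigr)U+\frac{1+3\beta}{U'}\le(1+\beta)\theta\qquad\text{for every }U'>U.
\]
Hence $U>0$. Letting $U'\to U$ and using the arithmetic-geometric mean inequality, we get $\theta\ge\theta_0$, a contradiction. So $s_\infty<\infty$, the perturbations are summable, and Lemma \ref{lem:summable} applies.

\medskip
(b) Put $\nu:=\theta-1>1$, and take two lines through the origin whose angle has cosine $1/\nu$. Start at a unit vector of one line, project alternately, and push radially so that $\|x^k\|=\nu^k$. The projection of $x^k$ has norm $\nu^{k-1}$. Hence $\Delta_k=\nu^{2k}-\nu^{2k-2}$ and $s_k\le\nu^{k-1}$. Therefore
\[
\theta(s_{k+1}-s_k)=\frac{(1+\nu)\Delta_k}{s_k+s_{k+1}}\ge\nu^{k+1}-\nu^{k-1}=\|e^k\|.
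\]

(c) Let $Q_1$ consist of the functions with values in $\R(1,0)$, and let $Q_2$ consist of the functions $f$ with $f(t)\in\R(\sqrt t,\sqrt{1-t})$ for almost every $t$. Let $z^0:=(1,0)$, and let $z^1,z^2,\dots$ be its unperturbed alternating projections, beginning with the projection onto $Q_2$. Then $\|z^k\|^2=\int_0^1t^k\,dt=1/(k+1)$.

Put $x^k:=\sqrt{(k+1)(k+2)}\,z^k$. Then $\|x^k\|^2=k+2$, and the projection of $x^k$ onto the other subspace has squared norm $k+1$. So $\Delta_k=1$, $s_k=\sqrt k$, and
\[
\|e^k\|=\sqrt{k+3}-\sqrt{k+1}\le2\bigl(\sqrt{k+1}-\sqrt k\bigr).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sum}]
Sufficiency follows from Lemma \ref{lem:summable}. For necessity, suppose that a run with $D<\sigma$ obeys $\rho$ and has $\sum_k\rho_k=\infty$. We construct an unbounded run in $\mathbb C\times\R$ with the same numbers $\Delta_k$, and with perturbations of norm $\rho_k$.

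Choose $\eta\in(0,1)$ with $D+2\eta<\sigma$, and put $\beta_k:=\sqrt\eta/(1+\rho_0+\dots+\rho_k)$. Comparison with a telescoping series gives $\sum_k\rho_k\beta_k^2\le\eta$. The Abel--Dini theorem gives $\sum_k\rho_k\beta_k=\infty$. Define
\[
\tilde r_0:=D+2\eta,\qquad\tilde r_{k+1}:=\sqrt{\tilde r_k^2-\Delta_k}+\rho_k\sqrt{1-\beta_k^2}.
\]
The function $r\mapsto\sqrt{r^2-\Delta_k}$ has slope at least $1$. So \eqref{eq:scalar} and induction give $\tilde r_k-r_k\ge2\eta-\sum_{j<k}\rho_j\beta_j^2\ge\eta$. In particular $\tilde r_k>\sqrt{\Delta_k}$, and the recursion is well defined. Put
\[
\alpha_k:=\arcsin\frac{\sqrt{\Delta_k}}{\tilde r_k},\qquad
\tilde x^k:=\Bigl(\tilde r_k\,\ee^{\ii(\alpha_0+\dots+\alpha_{k-1})},\ \sum_{j<k}\rho_j\beta_j\Bigr).
\]

The last coordinate of $\tilde x^k$ tends to infinity. If $\Delta_k>0$ and $l>k$, then $\tilde x^l\ne\tilde x^k$. Indeed, equality of the last coordinates forces $\rho_k=\dots=\rho_{l-1}=0$, and then $\tilde r_l<\tilde r_k$. So the points $\tilde x^k$ with $\Delta_k>0$ are distinct and form a closed discrete set. By Tietze's theorem, there is a continuous $\alpha:\mathbb C\times\R\to(0,\pi/2)$ with $\alpha(\tilde x^k)=\alpha_k$ at these points.

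For $x=(z,\zeta)$ let $T_1(x):=(\cos\alpha(x)\,\ee^{\ii\alpha(x)}z,\ \zeta)$. As in Example \ref{ex:spiral}, this is a continuous cutter, with fixed point set $\{0\}\times\R$. Let $T_2$ be the identity. At step $k$ take $\lambda_k=1$, and use $T_1$ if $\Delta_k>0$ and $T_2$ otherwise. The squared residual at $\tilde x^k$ is $\Delta_k$, and the image of $\tilde x^k$ is at distance $\rho_k$ from $\tilde x^{k+1}$. Thus $(\tilde x^k)$ is an unbounded run that obeys $\rho$ and starts at distance $D+2\eta<\sigma$ from its solution set. Hence $\rho$ is not $\sigma$-safe.
\end{proof}

\begin{remark}
Every sequence generated by \cite[Algorithm 3.1]{CRZ} with continuous cutters obeys the linear rule with slope $\theta_*$. This is clear for $\sigma=\infty$. For finite $\sigma$, suppose that $e^0,\dots,e^{k-1}$ satisfy \eqref{eq:linear} with $\theta=\theta_*$, and replace all later perturbations by zero. Theorem \ref{thm:main}(a) gives $\rho_k\ge\gamma_*\Delta_k/\sigma\ge\Delta_k/(8\sigma)$, so $e^k$ satisfies \eqref{eq:linear} too. In particular,
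\[
\sum_k\|e^k\|\le\theta_*K(\theta_*)D<\infty,
\]
which settles the question in \cite[Remark 3.6]{CRZ}. Also, by Theorem \ref{thm:budget}(i), the rule $\gamma\Delta_k/\sigma$ is $\sigma$-safe exactly when $\gamma\le1/2$.

Runs that obey the linear rule need not be Fej\'er monotone. For $\theta<2$ they satisfy $\|x^k-x^0\|\le(2+\theta K(\theta))D$, by \eqref{eq:scalar}. This takes the place of the radius $2\sigma$ in \cite{CRZ}.
\end{remark}

\begin{remark}\label{rem:info}
For rules that are required to work for all continuous cutters, $\gamma_*$ remains the limit if the rule may also read the relaxation parameters, the weights, the individual residual norms and the norms of past perturbations. In the proof of Theorem \ref{thm:main}(b), define $\bar\rho_k$ recursively along the history with one operator, unit relaxation parameters, unit residuals and maximal perturbations. In Steps 1 and 2, use the outward runs of $S_1$ themselves in place of the line runs.

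The argument does not apply to rules that read the vectors $x^k$ and $T_i(x^k)$. For such rules the supremum of the attainable levels lies between $\gamma_*$ and $1/2$, and we do not determine it.
\end{remark}

\begin{remark}
Lemma \ref{lem:upper} uses nothing about the run except \eqref{eq:scalar}. So in any real Hilbert space, and for cutters that may be discontinuous or change with $k$ while keeping a common fixed point, perturbations that stay within the budget $\theta s$, $\theta<2$, are summable. Convergence theorems for summable errors, such as those of \cite{Com,Roc}, can then be applied under their other hypotheses.
\end{remark}

\end{document}
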